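\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{defn}{\sc Definition}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{proposition}{\sc Proposition}
\newtheorem{cor}{\sc Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Aff}{\operatorname{Aff}}

\title{\bf How Many Menus Does It Take\\ to Refute Bayesian Persuasion?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent How many menus must an analyst examine together in order to reject the hypothesis that a decision maker (DM) is being persuaded? I study the test of Mensch (2025), in which the DM's payoffs and state-dependent choices are observed and the sender's payoffs are not. Suppose that there are $n$ actions and $N$ states, and that each menu has a unique optimal action at the full-support prior. Then every inconsistent dataset contains an inconsistent collection of at most $(n-1)N$ menus. Whenever $N\geq2$ and $n\geq10N$, this bound is attained, on an open set of DM payoffs, by datasets in which all menus are observed. I also show that the test is P-complete, already with two states and binary menus.
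\end{abstract}

\section{Introduction}

Mensch (2025) gives a revealed preference test for the Bayesian persuasion model of Kamenica and Gentzkow (2011). An analyst knows the payoffs of a decision maker (DM), and observes her choice frequencies, state by state, in several menus. The data are consistent with the model if a single sender would find all of these outcomes optimal, and would gain strictly whenever he provides information. The central axiom of the test, ``No Balanced Prior/Outer Point Signals'' (NBPS), forbids certain weighted rearrangements of posteriors across a list of menus. It restricts neither the length of the list nor the weights. Mensch characterizes the violations that involve one menu, and exhibits one that involves three.

In this paper, I ask how far the test can be simplified. Classical results give some grounds for hope. With two goods, or with choices observed from every finite menu, it is enough to compare observations two at a time. In the remaining cases, one only has to search for a cycle in a graph. I show that persuasion admits no simplification of the first kind, and none of the second kind under a standard complexity assumption.

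My main result determines the number of menus that a refutation may require. Let there be $n$ actions and $N$ states, and suppose that the DM has a unique optimal action at the full-support prior in each menu. Then $(n-1)N$ menus always suffice (Theorem \ref{upper}). This is one fewer than a dimension count gives. Conversely, for every $N\geq2$ and $n\geq10N$, I construct an inconsistent dataset containing all $2^n-1$ menus in which any $(n-1)N-1$ menus are consistent (Theorem \ref{lower}). Thus NBPS cannot be restricted to lists of bounded length, even with two states and complete data.

The difficulty in the construction comes from the completeness of the data. It is natural to choose a few menus that contradict each other only as a whole. But choices must then be assigned to exponentially many other menus, and any of them could provide a shortcut. I begin with a sender who has many indifferences, and perturb both players' payoffs so that exactly $(n-1)N$ indifferences survive, linked by a single linear relation. Each menu then reveals how at most one of them is broken.

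My second result concerns the form of the restrictions. With two states and binary menus, the solution set of any homogeneous system of strict linear inequalities is a linear image of the identified set of sender payoffs, for a dataset of comparable size (Theorem \ref{universal}). It follows that the test is P-complete. It also follows that consistent data can force the sender's gain in some menu to be exponentially small relative to the range of his payoffs.

\section{Related Literature}

The closest work is Mensch (2025), whose model I adopt. His test builds on the ``No Improving Action Switches'' (NIAS) axiom of Caplin and Martin (2015). Doval, Eilat, Liu, and Zhou (2024) test whether a DM acts on information when only unconditional frequencies are seen. Jakobsen (2021) and Higashi, Ozbek, and Takeoka (2025) axiomatize persuasion from richer primitives. To my knowledge, the length of a shortest refutation has not been determined for any of these models.

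The corresponding question for consumer demand is classical. Rose (1958) shows that pairs of observations suffice with two goods, and Arrow (1959) obtains the same conclusion for abstract choice from all finite menus. Shafer (1977) and Peters and Wakker (1996) show that shortest cycles can be arbitrarily long with three or more goods. In measurement theory, the analogous question concerns the length of cancellation conditions (Scott and Suppes, 1958; Kraft, Pratt, and Seidenberg, 1959; Fishburn, 1996). I borrow from that literature the plan of breaking a minimally dependent set of indifferences in an impossible way.

The geometry comes from the theory of rigid frameworks. With two states, binary menus behave like the cables and struts of Roth and Whiteley (1981). My benchmark sender is a translation of the infinitesimal motion of a bipartite framework inscribed in a conic (Bolker and Roth, 1980; Whiteley, 1984). The proof of Theorem \ref{universal} uses the funicular polygon of graphic statics, which goes back to Varignon. No results from rigidity theory are assumed below.

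\section{Preliminaries}

The states are $\Omega=\{0,\dots,N-1\}$, the prior $p_0$ has full support, and the set of actions $X$ has $n\geq2$ elements. The DM's payoff $v\in\R^{X\times\Omega}$ is known, and the sender's payoff $u\in\R^{X\times\Omega}$ is not. A dataset specifies choice probabilities $\sigma_A(a|\omega)$ for each menu $A$ in a collection $\mathcal A$ of nonempty subsets of $X$. It is \emph{complete} if $\mathcal A$ contains all such subsets. I work with the \emph{outcomes} $x_A(a,\omega)=p_0(\omega)\sigma_A(a|\omega)$, which are zero for $a\notin A$.

Let $O_A$ be the polytope of \emph{obedient} outcomes. These are the $x\geq0$ supported on $A\times\Omega$ such that
\[
\sum_a x(a,\omega)=p_0(\omega)\quad\forall\omega,\qquad
\sum_\omega x(a,\omega)[v(a,\omega)-v(b,\omega)]\geq0\quad\forall a,b\in A.
\]
NIAS says that $x_A\in O_A$. I assume throughout that each observed menu has a unique optimal action at the prior, its \emph{default}. Let $x_A^0$ be the outcome in which the default is always taken. A menu is \emph{informative} if $x_A\neq x_A^0$.

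\begin{defn}\label{consistent}
A payoff $u$ \emph{rationalizes} menu $A$ if $x_A$ maximizes $u\cdot x$ over $O_A$ and, when $A$ is informative, $u\cdot x_A>u\cdot x_A^0$. A collection of menus is \emph{consistent} if one $u$ rationalizes all of them. Otherwise it is a \emph{refutation}.
\end{defn}

This is Mensch's hypothesis of nontrivial Bayesian persuasion, which he characterizes by NIAS and NBPS. My proofs use only the definition, so the bounds apply to any axiomatization of it. Adding a function of the state to $u$ changes nothing. I therefore regard $u$ as an element of a space of dimension
\[
d=(n-1)N,
\]
which can be identified with $V=\{z\in\R^{X\times\Omega}:\sum_a z(a,\omega)=0\ \forall\omega\}$.

The constructions use menus in which the sender's problem separates across states. For actions $a,b$ with $v(a,0)\neq v(b,0)$ and for $\omega\geq1$, define
\begin{align*}
y_\omega(ab)&=\frac{v(b,\omega)-v(a,\omega)}{v(a,0)-v(b,0)},\\
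g_0(ab;u)&=u(b,0)-u(a,0),\\
g_\omega(ab;u)&=u(b,\omega)-u(a,\omega)+y_\omega(ab)\,g_0(ab;u).
\end{align*}
When one unit of state $\omega$ is pooled with $y_\omega(ab)$ units of state $0$, the DM is indifferent between $a$ and $b$. The sender gains $g_\omega(ab;u)$ if she switches from $a$ to $b$ on this pool. Note that $g_\omega(ab;v)=0$ for $\omega\geq1$, and that reversing the pair changes the sign of each $g$.

\begin{defn}
A menu $A=\{a_1,\dots,a_k\}$ with $k\geq2$ is \emph{ordered} if $v(a_1,0)>\dots>v(a_k,0)$,
\[
y_\omega(a_1a_2)>\dots>y_\omega(a_{k-1}a_k)>0\quad\forall\omega\geq1,\qquad
p_0(0)>\sum_{\omega\geq1}p_0(\omega)y_\omega(a_1a_2).
\]
\end{defn}

The default of such a menu is $a_1$. For each $\omega\geq1$, define the following vectors in $V$, which I call the \emph{options} for $\omega$. The \emph{null} option is $0$. For $i\geq2$, option $a_i^+$ moves one unit of state $\omega$ and $y_\omega(a_{i-1}a_i)$ units of state $0$ from $a_1$ to $a_i$. Option $a_i^-$ does the same with $y_\omega(a_ia_{i+1})$ units of state $0$, or with none if $i=k$. The \emph{gain} of an option is its inner product with $u$.

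\begin{lemma}\label{options}
If $A$ is ordered, then $O_A=x_A^0+\sum_{\omega\geq1}p_0(\omega)\operatorname{co}\{\text{options for }\omega\}$.
\end{lemma}

So a selection of one option for each $\omega\geq1$ defines an obedient outcome. The outcome is optimal if and only if each selected option has maximal gain. It is the unique optimum if each selected option is strictly best.

Suppose in particular that $N=2$ and that $\{a,b\}$ is ordered, with default $a$. I say that the sender \emph{pools} if he selects $b^+$, and is \emph{silent} if he selects the null option. The three options have gains $0$, $g_1$, and $g_1-y_1g_0$. Hence
\begin{equation}\label{signs}
\text{pooling requires }g_1(ab;u)>0,\qquad\text{silence requires }g_1(ab;u)\leq0.
\end{equation}
These conditions are sufficient when $g_0(ab;u)\geq0$. Replacing $u$ by $u-Mv$ leaves $g_1$ unchanged and, for large $M$, makes $g_0$ positive. A collection of such observations is therefore consistent exactly when (\ref{signs}) has a solution.

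\section{Illustrative Example}

\noindent\textbf{Example 1:} Let $N=2$ and $p_0(1)=1/5$. The actions $a,b,c,e$ have parameters $t=4,3,2,1$, and an action with parameter $t$ pays the DM $2t$ in state $0$ and $-t^2$ in state $1$. Every binary menu is ordered, and its threshold $y_1$ is the average of its two parameters. For every $u$, direct calculation gives
\begin{equation}\label{k4}
g_1(ab)+3g_1(bc)+g_1(ce)+g_1(ae)=2g_1(ac)+2g_1(be).
\end{equation}
Suppose that the sender pools in the four menus on the left and is silent in the two on the right. By (\ref{signs}), these six menus are a refutation.

No five of them are. Any linear relation among the six functionals must balance at each action, where it involves three pairwise independent vectors $(1,y_1)$. So if one coefficient is zero, all are. Any five functionals are thus independent, and can be given arbitrary signs. The shortest refutation has $6=(n-1)N$ menus. $\square$

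\medskip
The example has a mechanical reading. Plot each action at its vector of DM payoffs, and join two actions when they form a menu. After a linear change of coordinates, $u$ assigns a velocity to each point. Pooling reveals that an edge is shrinking, and silence that it is not. Equation (\ref{k4}) says that one cannot shrink all four sides of a convex quadrilateral without shrinking a diagonal.

\section{The Length of a Refutation}

\subsection{Upper bound}

The payoffs that rationalize a menu form a convex set in a space of dimension $d$. Helly's theorem therefore gives a refutation with at most $d+1$ menus. The structure of persuasion saves one more.

\begin{theorem}\label{upper}
Every inconsistent dataset with unique defaults contains a refutation with at most $(n-1)N$ menus.
\end{theorem}

A minimal refutation with $d+1$ menus would supply $d+1$ feasible deviations that surround the origin. By minimality, they would continue to do so as one deforms them. But each can be deformed into a deviation that does not benefit the DM, and such deviations all lie in one half-space.

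\subsection{Main Theorem}

\begin{theorem}\label{lower}
Let $N\geq2$ and $n\geq10N$, and fix a full-support prior. For every $v$ in a nonempty open subset of $\R^{X\times\Omega}$, all menus have unique defaults, and there is a complete dataset satisfying NIAS with the following properties.
\begin{enumerate}
\item For any $(n-1)N-1$ menus, there is a sender for whom the observed outcome is the unique optimum in each of them.
\item There are $(n-1)N$ binary menus, at least one of them informative, whose observed outcomes are simultaneously optimal only for a sender who is indifferent among all actions in every state.
\end{enumerate}
In particular, the shortest refutation has exactly $(n-1)N$ menus.
\end{theorem}

The construction starts from two quadratic payoffs. Let $y$ denote the odds of state $0$ against the other states. The DM wants to minimize $(y-t_a)^2$, and the sender wants to maximize $(y-r_a)^2$, where $t_a=r_a+(-1)^a$. For two actions of opposite parity, the players are indifferent at the same odds, so the sender is indifferent between pooling and silence. The players' interests are also close enough to opposed that, with few exceptions, only the first two actions of a menu matter.

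I then keep $d$ of these indifferences, on distinct pairs of actions, and remove all others by a perturbation. Those that remain are chosen so that any $d-1$ of them can be broken in arbitrary directions, while a particular way of breaking all $d$ is impossible. The dataset records that way.

\medskip
\noindent\textbf{Remark 1:} The lower bound does not depend on how one excludes the trivial sender. By properties 1 and 2, it holds under any requirement between ``the sender is not totally indifferent'' and ``the sender's optimum is always unique.''

\section{Partial Identification}

Proposition 4 of Mensch (2025) shows that the set of rationalizing payoffs is convex and is preserved by positive affine transformations. The next result shows how varied such sets can be, even in the smallest environment.

\begin{theorem}\label{universal}
Let $B$ be a real $k\times q$ matrix with $K$ nonzero entries and no zero row. There are a dataset with two equally likely states, $K+q+2$ actions, and $2K+k+1$ binary menus, and a linear map $\theta$ from sender payoffs to $\R^q$, such that
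\[
\{\theta(u):u\text{ rationalizes every menu}\}=\{\theta\in\R^q:(B\theta)_i>0\ \forall i\}.
\]
If $B$ is an integer matrix, the dataset is rational and can be computed in logarithmic space.
\end{theorem}

In the mechanical picture, the dataset is a suspension bridge. Each variable is the vertical velocity of a point on the deck. Each row of $B$ is a chain strung between two anchors, and its entries are the changes of slope along the chain.

\begin{cor}\label{pcomplete}
Deciding whether a rational dataset with unique defaults is consistent is P-complete under logarithmic-space reductions, even with two states and binary menus.
\end{cor}

Thus, unless $\mathrm{P}=\mathrm{NL}$, the test cannot be reduced in logarithmic space to a search for a cycle. Membership in P follows from the usual duality argument of inverse optimization (Ahuja and Orlin, 2001). That argument does not need the vertex enumeration discussed in Mensch's Remark 2.

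An analyst working with finite precision might require the sender's gain to exceed some margin. The margin would have to be very small.

\begin{cor}\label{margin}
For each $q\geq2$, there is a consistent dataset with two equally likely states, $3q+1$ actions, binary menus, and integer DM payoffs of magnitude $O(q^2)$, in which every rationalizing sender with payoffs in $[0,1]$ gains less than $2^{1-q}$ from persuasion in some informative menu.
\end{cor}

\section{Discussion and Extensions}

Mensch also tests two restricted models. A sender has \emph{transparent motives} if $u$ does not depend on the state. In the \emph{posterior-mean} model, the states are finitely many real numbers, and both $u$ and $v$ are affine in the state. Define refutations for these models by restricting $u$ in Definition \ref{consistent}.

\begin{proposition}\label{restricted}
Suppose that defaults are unique. With transparent motives, a minimal refutation has at most $n$ menus, and this is attained for every $n\geq3$. In the posterior-mean model, a minimal refutation has at most $2(n-1)$ menus, and for every $n\geq20$ there is a complete dataset whose shortest refutation has this length.
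\end{proposition}

The example for transparent motives is a simple cycle of binary menus, and I make no claim about complete data in that model.

\section{Conclusion}

When $N\geq2$ and $n\geq10N$, refuting Bayesian persuasion can take as many menus as the sender has free payoff parameters, and with unique defaults it never takes more. Observing all menus does not lower this number. I have not determined the answer when there are few actions relative to states. It must eventually change, since the number of menus does not grow with $N$.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Ahuja, R., and J. Orlin (2001). Inverse optimization. \emph{Operations Research} 49.
\item Arrow, K. (1959). Rational choice functions and orderings. \emph{Economica} 26.
\item Bolker, E., and B. Roth (1980). When is a bipartite graph a rigid framework? \emph{Pacific Journal of Mathematics} 90.
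\item Caplin, A., and D. Martin (2015). A testable theory of imperfect perception. \emph{Economic Journal} 125.
\item Dobkin, D., R. Lipton, and S. Reiss (1979). Linear programming is log-space hard for P. \emph{Information Processing Letters} 8.
\item Doval, L., R. Eilat, T. Liu, and Y. Zhou (2024). Revealed information. arXiv:2411.13293.
\item Fishburn, P. (1996). Finite linear qualitative probability. \emph{Journal of Mathematical Psychology} 40.
\item Higashi, Y., K. Ozbek, and N. Takeoka (2025). Axiomatic foundations of Bayesian persuasion. arXiv:2512.23409.
\item Jakobsen, A. (2021). An axiomatic model of persuasion. \emph{Econometrica} 89.
\item Kamenica, E., and M. Gentzkow (2011). Bayesian persuasion. \emph{American Economic Review} 101.
\item Kraft, C., J. Pratt, and A. Seidenberg (1959). Intuitive probability on finite sets. \emph{Annals of Mathematical Statistics} 30.
\item Mensch, J. (2025). Revealed Bayesian persuasion. arXiv:2504.01829, version of May 2026.
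\item Peters, H., and P. Wakker (1996). Cycle-preserving extension of demand functions to new commodities. \emph{Journal of Mathematical Economics} 25.
\item Rose, H. (1958). Consistency of preference: the two-commodity case. \emph{Review of Economic Studies} 25.
\item Roth, B., and W. Whiteley (1981). Tensegrity frameworks. \emph{Transactions of the American Mathematical Society} 265.
\item Scott, D., and P. Suppes (1958). Foundational aspects of theories of measurement. \emph{Journal of Symbolic Logic} 23.
\item Shafer, W. (1977). Revealed preference cycles and the Slutsky matrix. \emph{Journal of Economic Theory} 16.
\item Whiteley, W. (1984). Infinitesimal motions of a bipartite framework. \emph{Pacific Journal of Mathematics} 110.
\end{list}}

\appendix
\section*{Appendix: Proofs}

\section{Proof of Lemma \ref{options}}

Given nonnegative masses $\xi_\omega$ on the states, the DM weakly prefers $a_i$ to $a_{i+1}$ exactly when $\xi_0\geq\sum_{\omega\geq1}y_\omega(a_ia_{i+1})\xi_\omega$. The right side is nonincreasing in $i$. Hence $a_i$, for $i\geq2$, is optimal exactly when
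\[
\sum_{\omega\geq1}y_\omega(a_ia_{i+1})\xi_\omega\leq\xi_0\leq\sum_{\omega\geq1}y_\omega(a_{i-1}a_i)\xi_\omega,
\]
where the left side is zero for $i=k$. Equivalently, $\xi$ is a nonnegative combination of the masses moved by the options $a_i^\pm$. So every obedient outcome is $x_A^0$ plus a nonnegative combination of options, with total weight at most $p_0(\omega)$ on the non-null options for $\omega$.

Conversely, take any such combination, and let $\xi$ be the mass left on $a_1$. Then $\xi_\omega\geq0$ for $\omega\geq1$, and
\[
\xi_0\geq p_0(0)-\sum_{\omega\geq1}y_\omega(a_1a_2)[p_0(\omega)-\xi_\omega]>\sum_{\omega\geq1}y_\omega(a_1a_2)\xi_\omega.
\]
Thus $\xi$ is nonnegative and $a_1$ is optimal there. $\square$

\section{Proofs from Section 5}

\subsection{Proof of Theorem \ref{upper}}

A menu with $x_A\notin O_A$ is a refutation by itself, so assume NIAS. Fix a minimal refutation $\mathcal B$. Let $T_A\subset V$ be the cone generated by $O_A-x_A$, and put
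\[
S_A=\begin{cases}\{z+c(x_A^0-x_A):z\in T_A,\ c>0\},&A\text{ informative},\\ T_A\setminus\{0\},&\text{otherwise}.\end{cases}
\]
A payoff that rationalizes $A$ is nonpositive on $T_A$ and, if $A$ is informative, negative on $S_A$. If $A$ is not informative, then the state-independent payoff $\bar u(a)=\sum_\omega p_0(\omega)v(a,\omega)$ is negative on $S_A$, because the default is unique. In both cases $S_A$ is convex.

The system of weak and strict linear inequalities in Definition \ref{consistent} has no solution. By Motzkin's theorem of the alternative, there are $z_A\in T_A$ with $\sum_{A\in\mathcal B}z_A=0$ and with $z_{A_0}\in S_{A_0}$ for some informative $A_0$. The vectors $z_A$, $A\neq A_0$, are linearly independent. Otherwise, take a relation $\sum_{A\neq A_0}c_Az_A=0$ with $\max c_A=1$. Then $z_{A_0}+\sum_{A\neq A_0}(1-c_A)z_A=0$, which shows that a proper subcollection is inconsistent. Hence $|\mathcal B|\leq d+1$.

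Suppose that $|\mathcal B|=d+1$. The $z_A$ are then the vertices of a simplex with $0$ in its interior. This remains true after adding a small positive multiple of $x_A^0-x_A$ to $z_A$ for each informative $A$. So the set
\[
\mathcal Z=\Big\{(z_A)\in\prod_{A\in\mathcal B}S_A:\ 0\in\operatorname{co}\{z_A\}\Big\}
\]
is nonempty. It is also relatively closed. No convex combination of $d$ or fewer vectors $z_A\in S_A$ from distinct menus is zero. Indeed, if an informative menu has positive weight, then a payoff that rationalizes these menus is negative on the combination, and otherwise $\bar u$ is. By Carath\'eodory's theorem, every element of $\mathcal Z$ is therefore a simplex with $0$ in its interior. Thus $\mathcal Z$ is also relatively open. The product is connected, so $\mathcal Z=\prod S_A$.

Each $S_A$ contains a vector with $v\cdot z\leq0$. If $A$ is informative, take $x_A^0-x_A$ and use obedience. If not, then $S_A\neq\emptyset$ implies that some action other than the default $a$ is optimal at some belief. On the segment from $p_0$ to that belief, there is a belief $p$ at which $a$ and another action $b$ are both optimal. Moving a small multiple of $p$ from $a$ to $b$ is feasible and obedient, since $p_0$ has full support and $a$ is strictly optimal there. This deviation has $v\cdot z=0$.

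We have found a simplex with $0$ in its interior on which $v$ is nonpositive. So $v$ vanishes on $V$. But $A_0$ has at least two actions and a unique default, which is a contradiction. $\square$

\subsection{Proof of Theorem \ref{lower}: The benchmark}

Only the products $p_0(\omega)v(a,\omega)$ and $p_0(\omega)u(a,\omega)$ matter for the optimality of given choice probabilities. It therefore suffices to prove the theorem for one full-support prior.

Let $X=\{1,\dots,n\}$ and $\chi_a=(-1)^a$. Call a pair of actions \emph{mixed} if they have opposite parity. Distinguish four actions,
\[
(\alpha,\beta,\alpha',\beta')=\begin{cases}(n-2,\,1,\,n,\,3),&n\text{ even},\\(n-5,\,1,\,6,\,n),&n\text{ odd}.\end{cases}
\]
Thus $\alpha,\alpha'$ are even and $\beta,\beta'$ are odd. Choose numbers $r_a>1$ such that $r_{\alpha'}=r_{\beta'}<r_\alpha=r_\beta$ are the two smallest values and there are no other coincidences. Let the distinct values be more than $2$ apart and algebraically independent over $\mathbb Q$. Put $t_a=r_a+\chi_a$ and, for $\omega\geq1$,
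\[
v^\circ(a,0)=2t_a,\quad v^\circ(a,\omega)=-t_a^2,\qquad u^\circ(a,0)=-2r_a,\quad u^\circ(a,\omega)=r_a^2.
\]
At this benchmark,
\begin{equation}\label{bench}
y_\omega(ab)=\frac{t_a+t_b}{2},\qquad g_0(ab)=2(r_a-r_b),\qquad g_\omega(ab)=(r_a-r_b)(\chi_a+\chi_b).
\end{equation}
List each menu in decreasing order of $t$. The last four actions of $X$ are then $\alpha,\beta,\alpha',\beta'$. Take $p_0(0)$ close enough to $1$ that every menu with at least two actions is ordered. This remains true for all $v$ near $v^\circ$.

The points $Q_a=(v^\circ(a,0),u^\circ(a,0))$ are distinct and lie on two parallel lines, one for each parity. So three of them are collinear only if their actions have the same parity.

I next define a graph $G_\omega$ on $X$ for each $\omega\geq1$.
\begin{itemize}
\item Let $H$ consist of all edges $\{a,a+1\}$ and $\{a,a+3\}$. It has $2n-4$ edges. Obtain $H^-$ by removing the edges $\{a,a+3\}$ with $a$ even and $a\leq n-4$. Every vertex and every edge of $H^-$ lies on a four-cycle $(a,a+1,a+2,a+3)$ of $H^-$. The graph $G_1$ will satisfy $H^-\subset G_1\subset H$.
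\item For $\omega\geq2$, let $\bar n=2\lfloor n/2\rfloor$, and join each even $a\leq\bar n$ to $a+4\omega-1$ and to $a+4\omega+1$, modulo $\bar n$. This gives a single cycle through $\{1,\dots,\bar n\}$. If $n$ is odd, also join $n$ to $4\omega$ and to $4\omega+2$. This creates the four-cycle $(n,4\omega,8\omega+1,4\omega+2)$, which I call the \emph{short cycle}. The resulting graph is $G_\omega$.
\end{itemize}
All edges are mixed, and each graph remains connected after any one edge is deleted. Within $\{1,\dots,\bar n\}$, the edges of $H$ and the pairs $\alpha\beta$, $\beta\alpha'$, $\alpha'\beta'$ have offsets in $\{\pm1,\pm3,\pm5\}$ modulo $\bar n$. The cycles use the offsets $7,9,\dots,4N-3$, measured from the even endpoint. For odd $n$, the added edges join $n$ to $8,10,\dots,4N-2$. Since $n\geq10N$, the graphs are edge-disjoint and contain none of the three named pairs.

The \emph{ties} are the linear functionals
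\[
g_\omega(e;\cdot)\quad(\omega\geq1,\ e\in G_\omega),\qquad g_0(\alpha\beta;\cdot),\qquad g_0(\alpha'\beta';\cdot).
\]
They depend on $v$, and they belong to distinct pairs of actions. Call $(v,u)$ \emph{admissible} if $u(\cdot,0)=u^\circ(\cdot,0)$ and all ties vanish at $u$. By (\ref{bench}), the benchmark is admissible.

\subsection{Proof of Theorem \ref{lower}: A single relation among the ties}

\begin{lemma}\label{rank}
The graph $G_1$ can be chosen so that there are exactly $d$ ties and the following holds. For each tie, there are admissible pairs arbitrarily close to the benchmark at which the other $d-1$ ties are linearly independent.
\end{lemma}

\begin{proof}
Keep the payoffs in states $0$ and $1$ at the benchmark. Let $W$ be the space of linear functionals of the sender's payoffs in these two states that vanish at $u^\circ$ and on functions of the state. Then $\dim W=2n-3$.

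The $2n-4$ functionals $g_1(e;\cdot)$, $e\in H$, are independent. To see this, consider the largest action that appears in a relation. It has at most two smaller neighbors, and their vectors $(1,y_1)$ are independent. These functionals all vanish at $v^\circ$, whereas
\begin{equation}\label{atv}
g_0(\beta\alpha;v^\circ)=g_0(\beta'\alpha';v^\circ)=4.
\end{equation}
So they span $W$ together with either of the $g_0$-ties.

\medskip\noindent\emph{Case $N=2$.} Take $G_1=H$, which gives $2n-2=d$ ties. It suffices to show that every nontrivial relation among them has all of its coefficients nonzero. Orient each pair from its odd to its even action, and let $\lambda_e$ be the coefficient of $e\in H$. By (\ref{atv}), the two $g_0$-ties have opposite coefficients. They are nonzero by the independence just shown, so scale them to $\pm1/2$. On a mixed pair, $y_1(ac)=(r_a+r_c)/2$. Collecting the terms that involve action $a$ therefore gives
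\begin{equation}\label{balance}
\sum_{c:\,ac\in H}\lambda_{ac}=0,\qquad\sum_{c:\,ac\in H}\lambda_{ac}r_c+\ell_a=0,
\end{equation}
where $\ell_a=\pm1$ on the four distinguished actions, which include $1$ and $n$, and $\ell_a=0$ elsewhere. Put
\[
\psi_a(z)=\ell_a+\sum_{c\in\{a+1,a+3\},\ c\leq n}\lambda_{ac}(r_c-z).
\]
For $a\geq4$, (\ref{balance}) yields
\begin{equation}\label{recursion}
\lambda_{a,a-3}=\frac{\psi_a(r_{a-1})}{r_{a-1}-r_{a-3}},\qquad
\lambda_{a,a-1}=\frac{\psi_a(r_{a-3})}{r_{a-3}-r_{a-1}}.
\end{equation}

Let $F_j$ be the field $\mathbb Q(r_j,\dots,r_n)$. The numbers $r_7,\dots,r_n$ are algebraically independent. I claim that, for $a=n,\dots,10$, both numbers in (\ref{recursion}) lie in $F_{a-3}$, the first is nonzero, and the second is not in $F_{a-2}$.

Argue by downward induction. The coefficients of $\psi_a$ lie in $F_{a-2}$. For $a=n$, we have $\psi_a=\pm1$. For $a<n$, the number $\psi_a(r_{a-1})$ is $\lambda_{a+1,a}(r_{a+1}-r_{a-1})$ plus an element of $F_{a-1}$, and $\lambda_{a+1,a}\notin F_{a-1}$. In both cases $\psi_a(r_{a-1})\neq0$. Hence $\psi_a(z)/(z-r_{a-1})$ is a nonconstant rational function over $F_{a-2}$. Its value at $r_{a-3}$, which is transcendental over $F_{a-2}$, is not in $F_{a-2}$. This proves the claim.

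So $\lambda_e\neq0$ whenever the larger endpoint of $e$ is at least $10$. The reflection $a\mapsto n+1-a$ preserves $H$ and exchanges the pairs $\alpha\beta$ and $\alpha'\beta'$. The same argument thus applies whenever the smaller endpoint is at most $n-9$. As $n\geq20$, this covers all edges.

\medskip\noindent\emph{Case $N\geq3$.} For an oriented cycle $C$ in $G_\omega$, summing the ties along $C$ gives
\[
\varphi_C(w)=\sum_{ab\in C}y_\omega(ab)[w(b,0)-w(a,0)].
\]
Let $\Aff(C)\subset W$ be the space of functionals $\sum_{a\in C}c_aw(a,0)$ with $\sum c_a=0$ and $\sum c_aQ_a=0$. At an admissible pair, $\varphi_C$ vanishes at $v$ and at $u$, so $\varphi_C\in\Aff(C)$. I use two facts.

(a) If $C$ is a four-cycle, then no three of its points $Q_a$ are collinear. So $\Aff(C)$ is spanned by one functional with four nonzero coefficients. Near the benchmark, $\varphi_C\neq0$, because adjacent edges have different thresholds. For odd $n$, let $\eta_\omega$ span $\Aff(C)$ for the short cycle of $G_\omega$.

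(b) Call a cycle of $G_\omega$, $\omega\geq2$, \emph{long} if it omits at most one action. By small admissible changes of the payoffs in state $\omega$ alone, one can make $\varphi_C$ range over a nonempty open subset of $\Aff(C)$ for any given long cycle $C$. Indeed, take numbers $y_{ab}$ near the benchmark thresholds with $\sum_{ab\in C}y_{ab}(Q_b-Q_a)=0$. Define the points $(v(a,\omega),u(a,\omega))$ along $C$ by the increments $-y_{ab}(Q_b-Q_a)$. An omitted action has two edges in $G_\omega$, whose required directions are not parallel, so place its point at the intersection of the two corresponding lines. The pair obtained is admissible. The coefficient of each action in $\varphi_C$ is the difference of its two adjacent $y$'s, so the linear map $y\mapsto\varphi_C$ is onto $\Aff(C)$.

\smallskip
\emph{Choice of $G_1$.} Let $I_0$ consist of the functionals $g_1(e;\cdot)$ for $e\in H^-$, the two $g_0$-ties, and, if $n$ is odd, $\eta_2,\dots,\eta_{N-1}$. I show that $I_0$ is independent.

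For odd $i$ with $3\leq i\leq n-3$, take a nonzero combination of $v^\circ$ and $u^\circ$ that gives actions $i$ and $i+1$ the same payoff in state $0$. It also does so in state $1$, because the pair is mixed. Subtract these common payoffs, and then set the payoffs of all actions $a\geq i$ to zero. Call the result $w^i$. Every edge of $H^-$ lies within $\{1,\dots,i+1\}$ or within $\{i,\dots,n\}$, so its functional vanishes at $w^i$. Also, $w^i(a,0)\neq0$ for $a<i$, since $Q_a,Q_i,Q_{i+1}$ are not collinear. Now evaluate
\[
g_0(\alpha\beta;\cdot),\quad g_0(\alpha\beta;\cdot)-g_0(\alpha'\beta';\cdot),\quad\eta_2,\dots,\eta_{N-1}
\]
at $v^\circ,w^3,w^9,w^{13},\dots,w^{4N-3}$, using only the first two terms of each list if $n$ is even. Each functional is nonzero at its own vector and zero at the earlier ones. Here we use that $\beta=1$ is the only distinguished action below $3$, and that $4\omega$ is the smallest action on the short cycle of $G_\omega$. Hence $I_0$ is independent.

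We have $|I_0|\leq2n-2-\lfloor(n-4)/2\rfloor+(N-2)\leq2n-N\leq\dim W$. So $I_0$ can be extended, by functionals of edges in $H\setminus H^-$, to an independent set $I$ of size $2n-N$. Let $G_1$ be $H^-$ together with these edges. For $\omega\geq2$, the graph $G_\omega$ has $n$ edges if $n$ is even. If $n$ is odd, it has $n+1$ edges, but $\eta_\omega\in I$ is not a tie. In both cases the number of ties is $2n-N+(N-2)n=d$.

\smallskip
\emph{Deleting a tie.} There are three possibilities.
\begin{enumerate}
\item The tie belongs to $I$. Let $I'$ be $I$ without it. Each $G_\omega$, $\omega\geq2$, retains its cycle through $\{1,\dots,\bar n\}$.
\item The tie is on the short cycle of some $G_\omega$. Let $I'=I\setminus\{\eta_\omega\}$. All $N-2$ graphs retain a long cycle.
\item The tie is elsewhere in some $G_\omega$, $\omega\geq2$. Let $I'=I$. The other $N-3$ graphs retain a long cycle.
\end{enumerate}
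In each case, $I'$ is in the span of the remaining ties, and $|I'|$ plus the number of retained long cycles, one per graph, is $2n-3$.

For each of these long cycles $C$, the set $I'\cup\Aff(C)$ spans $W$. Indeed, suppose that it vanishes at $w$. Then $w(a,0)$ is an affine function of $Q_a$ on $C$. By (a), this extends to an omitted action: use a short cycle in case 1, and a four-cycle of $H^-$ otherwise. Subtract from $w$ the corresponding combination of $v^\circ$ and $u^\circ$. The remainder is constant in state $0$. It is constant in state $1$ as well, because what remains of $G_1$ is connected. At least one $g_0$-tie remains, so by (\ref{atv}) the coefficient of $v^\circ$ is zero. Thus $w$ is a multiple of $u^\circ$, up to a function of the state.

By (b), we can therefore choose the functionals $\varphi_C$ one at a time, each outside the span of $I'$ and the previous ones. Together with $I'$, they form a basis of $W$. Any $w$ at which the remaining ties vanish is then a multiple of $u$ in states $0$ and $1$. The same holds, with the same multiple, in each other state, since what remains of $G_\omega$ is connected. The $d-1$ remaining ties thus have a one-dimensional kernel in $V$, and are independent.
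\end{proof}

\subsection{Proof of Theorem \ref{lower}: Removing the other indifferences}

\begin{lemma}\label{smooth}
For each $\omega\geq1$, let $\Gamma_\omega$ be $G_\omega$ together with at most two further mixed pairs. If $\omega\geq2$ and two pairs are added, let them share an action. Hold $u(\cdot,0)$ fixed. Then the functions $(v,u)\mapsto g_\omega(e;u)$, for $\omega\geq1$ and $e\in\Gamma_\omega$, have linearly independent differentials at the benchmark.
\end{lemma}

\begin{proof}
These functions vanish at the benchmark, so we may clear denominators and use
\[
[u(a,\omega)-u(c,\omega)][v(a,0)-v(c,0)]-[v(a,\omega)-v(c,\omega)][u(a,0)-u(c,0)].
\]
The derivatives with respect to $u(a,\omega)$, $v(a,\omega)$, and $v(a,0)$ are $2(r_a-r_c)+4\chi_a$, $2(r_a-r_c)$, and $r_a^2-r_c^2$. A relation with coefficients $\nu^\omega_{ac}$ must therefore satisfy, at every action $a$,
\[
\sum_c\nu^\omega_{ac}=\sum_c\nu^\omega_{ac}r_c=0\quad\forall\omega\geq1,\qquad\sum_{\omega\geq1}\sum_c\nu^\omega_{ac}r_c^2=0.
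\]
The neighbors of $a$ have the same parity, and so have distinct values $r_c$. If $\nu^\omega\neq0$, its support is thus a bipartite graph of minimum degree at least three, and has at least six vertices. For $\omega\geq2$, the graph $\Gamma_\omega$ has at most five vertices of degree three or more, so $\nu^\omega=0$.

The three equations for $\nu^1$ now form a Vandermonde system. If $\nu^1\neq0$, its support has minimum degree at least four, and so has $k$ vertices and at least $2k$ edges for some $k\geq2$. But each action has at most two smaller neighbors in $H$. So $k$ vertices span at most $2k-3$ edges of $H$, and at most $2k-1$ edges of $\Gamma_1$. Hence $\nu^1=0$.
\end{proof}

By Lemma \ref{smooth} and the implicit function theorem, the admissible pairs in a suitable neighborhood of the benchmark form a connected real-analytic manifold. An analytic function on it that is not identically zero is nonzero on an open dense set. Lemmas \ref{rank} and \ref{smooth} therefore give an open dense set on which
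\begin{enumerate}
\item[(i)] any $d-1$ ties are independent;
\item[(ii)] $g_\omega(e;u)\neq0$ for every $\omega\geq1$ and every mixed pair $e\notin G_\omega$;
\item[(iii)] $g_\omega(\alpha\beta;u)+g_\omega(\beta\alpha';u)\neq0$ for every $\omega\geq1$.
\end{enumerate}
By Lemma \ref{smooth} again, the benchmark is in the closure of the open subset on which
\begin{enumerate}
\item[(iv)] $g_1(\alpha\beta;u)>0$ and $g_1(\alpha'\beta';u)>0$.
\end{enumerate}
Fix an admissible pair $(v^*,u^*)$ satisfying (i)--(iv). Take it so close to the benchmark that menus remain ordered, all strict comparisons between options persist, and the differentials for the edges of the graphs $G_\omega$ remain independent.

The $d$ ties vanish at $u^*\neq0$. By (i), they satisfy a relation with all coefficients nonzero. Change their signs as needed and call them $f_1,\dots,f_d$, so that at $v^*$
\begin{equation}\label{circuit}
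\sum_{j=1}^d\lambda_jf_j=0,\qquad\lambda_j>0\quad\forall j.
\end{equation}
Reversing all signs if necessary, we may assume that $f_1=g_1(e_1;\cdot)$ for an edge $e_1\in G_1$ written with its default first.

\subsection{Proof of Theorem \ref{lower}: The dataset}

\begin{lemma}\label{onetie}
At $(v^*,u^*)$, take any menu $\{a_1,\dots,a_k\}$ with $k\geq2$ and any $\omega\geq1$. There is a unique best option for $\omega$, with two possible exceptions.
\begin{enumerate}
\item If $a_1a_2\in G_\omega$, the best options are the null option and $a_2^+$.
\item If $a_1a_2$ is $\alpha\beta$ or $\alpha'\beta'$, the best options may be $a_2^+$ and $a_2^-$. They are so when $k=2$ and $\omega=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
At the benchmark, an option that moves $y$ units of state $0$ to $c=a_i$ has gain
\[
(r_{a_1}-r_c)(2y-r_{a_1}-r_c).
\]
Let $i\geq3$. Then $r_{a_1}>r_c$ and $2y\leq r_{a_{i-1}}+r_c+\chi_{a_{i-1}}+\chi_c$. The gain is negative if $r_{a_{i-1}}<r_{a_1}$, because distinct values are more than $2$ apart. Otherwise $i=3$ and $a_1a_2=\alpha\beta$, and the gain is negative unless the option is $\alpha'^{+}$. These strict comparisons with the null option persist at $(v^*,u^*)$.

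Suppose that $a_1a_2$ is neither $\alpha\beta$ nor $\alpha'\beta'$. Then $g_0(a_1a_2;u^*)>0$, so $a_2^+$ is strictly better than $a_2^-$. The gain of $a_2^+$ is $g_\omega(a_1a_2;u^*)$. It is zero exactly when $a_1a_2\in G_\omega$, by (ii) for mixed pairs and by (\ref{bench}) for the others.

In the remaining case $g_0(a_1a_2;u^*)=0$, so both $a_2^+$ and $a_2^-$ have gain $\gamma=g_\omega(a_1a_2;u^*)$. The only other candidates are the null option and, if $a_3=\alpha'$, the option $\alpha'^{+}$. Their gains are $0$ and $\gamma+g_\omega(\beta\alpha';u^*)$. These three numbers are distinct by (ii) and (iii). The last assertion follows from (iv).
\end{proof}

In either exception, the difference between the gains of the two best options is, as a functional of the sender's payoff, a nonzero multiple of the tie $f_j$ that belongs to $a_1a_2$. Select the option that is better when $f_j>0$. In all other cases, select the unique best option. Each menu involves at most one index $j$, since the ties belong to distinct pairs.

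For $v$ near $v^*$, keep the same selections, with thresholds computed from $v$. Together with the singleton menus, this defines a complete dataset, which satisfies NIAS by Lemma \ref{options}. Write $f_j^v$ for the ties computed from $v$.

\medskip\noindent\emph{Property 1.} For each $j$, (i) gives a $w_j$ with $f_i(w_j)=1$ for all $i\neq j$. For small $\delta>0$, the sender $u^*+\delta w_j$ strictly prefers every selected option in every menu that does not involve $j$. These are finitely many strict inequalities, so they persist for $v$ near $v^*$. Any $d-1$ menus leave some index $j$ uninvolved, and Lemma \ref{options} gives property 1.

\medskip\noindent\emph{Property 2.} Take the $d$ binary menus to which the ties belong. The menu $e_1$ is informative, since $a_2^+$ is selected there for state $1$. Suppose that all $d$ outcomes are optimal for some $w\in V\setminus\{0\}$. By Lemmas \ref{options} and \ref{onetie},
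\begin{equation}\label{necessary}
f_j^v(w)\geq0\quad\forall j,\qquad g_0(e_1;w)\geq0,
\end{equation}
where the last inequality compares $a_2^+$ with $a_2^-$ in the menu $e_1$.

Regard $u^*$ as an element of $V$, and let $S$ be its orthogonal complement. At $v^*$, (\ref{circuit}) and (i) show that any $w$ with all $f_j(w)\geq0$ is a multiple of $u^*$. Also $g_0(e_1;u^*)>0$. By compactness of the unit sphere, the following two statements hold for all $v$ near $v^*$:
\begin{enumerate}
\item[(A)] No nonzero $s\in S$ has $f_j^v(s)\geq0$ for all $j$.
\item[(B)] Every nonzero $w$ satisfying (\ref{necessary}) has $w\cdot u^*>0$.
\end{enumerate}

The $d$ functions $(v,u)\mapsto f_j^v(u)$ have independent differentials at $(v^*,u^*)$. For the edges of the graphs $G_\omega$, this holds even with $u(\cdot,0)$ fixed, while the two $g_0$-ties depend on disjoint coordinates of $u(\cdot,0)$ alone. So there are pairs $(v,u')$ arbitrarily close to $(v^*,u^*)$ with $f_j^v(u')<0$ for all $j$ and $u'\cdot u^*>0$. For a fixed such $u'$, these inequalities hold on an open set of $v$. This set, taken within the neighborhoods used above, is the open set of the theorem.

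For such a $v$, (B) allows us to rescale $w$ by a positive number so that $w-u'\in S$. Then $f_j^v(w-u')>0$ for all $j$, which contradicts (A). This proves property 2. An indifferent sender does not gain strictly in $e_1$, so these $d$ menus are a refutation. $\square$

\section{Proofs from Section 6}

\subsection{Proof of Theorem \ref{universal}}

Let $C=1+\max_i\sum_j|B_{ij}|$. For each row $i$, define a function on $[0,q+1]$ by
\[
h_i(s)=\sum_jB_{ij}\Big[\max\{s-j,0\}-\frac{s(q+1-j)}{q+1}\Big].
\]
It vanishes at both ends, its slope changes by $B_{ij}$ at $j$, and all of its slopes have absolute value at most $C-1$.

Each action is assigned a point of the plane. There are two anchors $L=(0,0)$ and $R=(q+1,0)$, a deck action $b_j=(j,-C(q+1))$ for each column, and an action $c_{ij}=(j,h_i(j))$ for each nonzero entry. The action at $(s,h)$ pays the DM $3(h+Cs)$ in state $0$ and $-(h+Cs)-s$ in state $1$. The observations are as follows.
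\begin{enumerate}
\item The sender is silent in $\{L,R\}$.
\item For each $i$, he pools in each consecutive pair along the \emph{chain} that runs from $L$ through the actions $c_{ij}$, in increasing order of $j$, to $R$.
\item In $\{c_{ij},b_j\}$, he pools if $B_{ij}>0$ and is silent if $B_{ij}<0$.
\end{enumerate}
The numbers of actions and menus are as stated. In a vertical menu, the default is the upper action and $y_1=1/3$. In a menu of slope $m$, the default is the right action and $y_1=\frac13+\frac1{3(C+m)}\leq\frac23$. All menus are therefore ordered under the uniform prior.

Make the invertible change of variables
\[
\kappa_a=u(a,1)+\tfrac13u(a,0),\qquad\rho_a=C\kappa_a+\tfrac13u(a,0).
\]
For a menu $e=\{a,b\}$ with default $a$, let $D(e)=\kappa_a-\kappa_b$ if it is vertical, and $D(e)=\rho_a-\rho_b+m(\kappa_a-\kappa_b)$ if it has slope $m$. These equal $-g_1(ab;u)$ and $-(C+m)g_1(ab;u)$, respectively. By (\ref{signs}), pooling requires $D<0$ and silence requires $D\geq0$.

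Subtract from $\kappa$ the affine function of $s$ that agrees with it at $L$ and $R$. Call the result $\tilde\kappa$, and define $\theta_j(u)=\tilde\kappa_{b_j}$. Now sum $D$ along chain $i$. The affine part of $\kappa$ contributes nothing, because $h_i$ vanishes at both ends. Summation by parts then gives $D(LR)-\sum_jB_{ij}\tilde\kappa_{c_{ij}}$, where sums run over the nonzero entries. Since $\tilde\kappa_{c_{ij}}=\theta_j+D(c_{ij}b_j)$, we obtain
\begin{equation}\label{bridge}
(B\theta)_i=D(LR)-\sum_{e\in\text{chain }i}D(e)-\sum_jB_{ij}D(c_{ij}b_j).
\end{equation}
If $u$ rationalizes the data, every contribution on the right is nonnegative and those of the chain are positive. So $(B\theta)_i>0$.

Conversely, suppose that $(B\theta)_i>0$ for all $i$. Set $\kappa=\rho=0$ at the anchors, $\kappa_{b_j}=\theta_j$, $\rho_{b_j}=0$, and $\kappa_{c_{ij}}=\theta_j-\delta\operatorname{sign}(B_{ij})$. The menus in items 1 and 3 then have the required signs. For small $\delta>0$, (\ref{bridge}) shows that the sum of $D$ along each chain is negative. Choose the numbers $\rho_{c_{ij}}$ so that this sum is divided equally among the menus of the chain. Then (\ref{signs}) holds, and $u-Mv$ rationalizes the data for large $M$. The value of $\kappa$ for the payoff $v$ is $-s$, so $\theta(u-Mv)=\theta$.

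For integer $B$, every number in the dataset is given by a fixed rational expression in $C$, the indices, and weighted partial sums of the rows of $B$. These can be computed in logarithmic space. $\square$

\subsection{Proof of Corollary \ref{pcomplete}}

NIAS can be checked directly. Given NIAS, linear programming duality shows that $x_A$ is optimal exactly when there are $\lambda_A\in\R^\Omega$ and $\mu_{Aab}\geq0$ with $\lambda_A\cdot p_0=u\cdot x_A$ and
\[
u(a,\omega)+\sum_{b\in A}\mu_{Aab}[v(a,\omega)-v(b,\omega)]\leq\lambda_A(\omega)\qquad\forall a\in A,\ \omega\in\Omega.
\]
By scaling, strict gain can be written as $u\cdot(x_A-x_A^0)\geq1$. This is a linear system of polynomial size in $(u,\lambda,\mu)$, so the problem is in P.

Feasibility of an integer system $Mz\leq b$ is P-hard (Dobkin, Lipton, and Reiss, 1979). Let the system have $k$ rows, and let $\Delta\geq1$ be a power of two, of polynomial bit length, that bounds the absolute values of all subdeterminants of $(M,b)$. Consider
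\[
z_0>0,\qquad(2k\Delta b_i+1)z_0-2k\Delta(Mz)_i>0\quad\forall i.
\]
A solution of $Mz\leq b$ solves this system with $z_0=1$. If there is none, Farkas' lemma and Cramer's rule give a $\lambda$ with $0\leq\lambda_i\leq\Delta$, $\lambda M=0$, and $\lambda\cdot b=-1$. The $\lambda$-weighted sum of the last $k$ left sides is then at most $-k\Delta z_0$, so the strict system is infeasible. It has no zero row, and Theorem \ref{universal} applies. $\square$

\subsection{Proof of Corollary \ref{margin}}

Apply Theorem \ref{universal} to the feasible system $\theta_1>0$, $\theta_{j+1}-2\theta_j>0$ for $j<q$. Here $K=2q-1$ and $C=4$. Multiplying the DM's payoffs by $q+1$ makes them integers of magnitude $O(q^2)$ and does not affect her choices.

If $u$ takes values in $[0,1]$, then $\kappa$ takes values in $[0,4/3]$. So $\theta_q\leq4/3$ and $\theta_1<\frac43\,2^{1-q}$. The sender pools in $\{c_{11},b_1\}$, where his gain over silence is $-\frac12D(c_{11}b_1)$. By (\ref{bridge}) for the first row, this is less than $\theta_1/2<2^{1-q}$. $\square$

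\section{Proof of Proposition \ref{restricted}}

Repeat the proof of Theorem \ref{upper}, regarding each deviation $z$ as a linear functional on the permitted space of sender payoffs. With transparent motives, that space has dimension $n-1$, and the first part of the proof gives the bound $n$. In the posterior-mean model with at least two states, it has dimension $2(n-1)$ and contains both $v$ and $\bar u$. The whole proof therefore applies and gives $2(n-1)$. With a single state, only NIAS can fail. With two states every payoff is affine, so Theorem \ref{lower} shows that the bound $2(n-1)$ is attained.

For transparent motives, take two states and actions $a_1,\dots,a_n$, listed in decreasing order of $v(\cdot,0)$, with every binary menu ordered. Let the sender pool in each $\{a_i,a_{i+1}\}$ and be silent in $\{a_1,a_n\}$. These observations are equivalent to $u(a_{i+1})>u(a_i)$ for each $i<n$ and $u(a_1)\geq u(a_n)$. The $n$ inequalities are inconsistent, while any $n-1$ of them are consistent. $\square$

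\end{document}
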